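# One variable without prior information: a sharp collinearity threshold for the prior group bridge

Claude

*Autonomous unpublished manuscript*

The prior group bridge puts a convex penalty on groups of predictors known to matter and a concave penalty, with exponent $\gamma$, on the others. Prior information therefore removes nonconvexity, and we ask whether it makes the estimator computable. For linear regression with a fixed number $q$ of groups lacking prior information, the answer depends on a collinearity index $\nu$, which equals the variance inflation factor when a single variable is left. If $\nu\le 2/\gamma$, then $2^q$ convex programs yield the global minimizer. Under any larger bound on $\nu$, deciding whether one remaining variable is selected is NP-complete. We also show that group bridge with a single group is NP-hard. The threshold persists under Gaussian noise. The worst-case expected number of fits at which group-wise descent can stop is at most $2^q$ below it and has exact order $(1+\tau/\sigma)^q$ above it, where $\tau/\sigma$ is the selection threshold in noise units. Noise nevertheless makes global optimization tractable: for every design, accuracy $\epsilon$ is reached with an expected number of convex programs that is linear in $\log(1/\epsilon)$, with a polynomial coefficient.

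Keywords and phrases: Composite penalization, Group bridge, NP-completeness, Smoothed analysis, Variance inflation factor.

## 1. INTRODUCTION

Group bridge [8] selects groups of predictors, and variables within them, by penalizing a concave power of each group's $L_1$ norm. Li, Mei and Jiang [11] proposed to square the norm instead for groups that earlier studies have shown to be relevant. They call the squared penalty group ridge (it is also known as the exclusive lasso [21, 1]) and the combination prior group bridge. Their asymptotic theory describes the global minimizer, whereas their algorithm alternates between the two kinds of groups.

In this method, each piece of prior information replaces a concave term by a convex one. It is natural to ask how much prior information closes the gap between the estimator that is analyzed and the one that is computed. In the extreme case, a study adds one candidate marker to a collection of established genes. Can we determine whether the estimator selects that marker?

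Existing results do not answer this question. Bridge regression and other concave penalized problems are strongly NP-hard [2, 4], but the reductions use a growing number of concave terms. Quadratic programming is NP-hard with one negative eigenvalue [16], even over a simplex [22], but there the reduction chooses the concave direction, and its curvature is constant. With a fixed number of negative eigenvalues, approximation is possible in time polynomial in $1/\epsilon$ [18]. Statistical guarantees of global optimality rely on restricted eigenvalue conditions and sparsity [20, 14]. Mixed integer methods [13] and almost sure uniqueness [5] give no polynomial bound on the running time. Smoothed analyses perturb the design [12, 17], or rotate a low-rank objective over an integral polytope [9].

We show that the boundary between polynomial time and NP-completeness lies exactly at variance inflation factor $2/\gamma$. The criterion is nonconvex on both sides of it. The same boundary separates a bounded from an unbounded expected number of group-wise minimizers under noise. We also give an algorithm whose efficiency uses only the noise already present in the response, with no condition on the design.

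Section 2 establishes the threshold for arbitrary data. Section 3 treats Gaussian responses, and Section 4 discusses limitations. All proofs are in the Appendix.

## 2. COLLINEARITY THRESHOLD

### 2.1 Definitions

Let $Y\in\mathbb R^n$ be the response, and let the design $X$ have columns $x_1,\dots,x_d$, partitioned into groups $A_1,\dots,A_J$. Write $X_j$ and $\beta_j$ for the columns and coefficients of group $j$, and $\|\cdot\|$ for the Euclidean norm. We omit the intercept. Groups in $\mathcal J_1$ have prior information, and the $q\ge1$ *bridge groups* in $\mathcal J_2$ do not. The estimator minimizes

$$
\ell(\beta)=\tfrac12\|Y-X\beta\|^2+\sum_{j\in\mathcal J_1}\lambda_j\|\beta_j\|_1^2+\sum_{j\in\mathcal J_2}\lambda_j\|\beta_j\|_1^\gamma, \tag{1}
$$

where $0<\gamma<1$ and each $\lambda_j>0$ includes the group's size adjustment.

For $j\in\mathcal J_2$, assume $L_j=\max_{k\in A_j}\|x_k\|^2>0$ and put

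$$
t_j(\beta)=L_j^{1/2}\|\beta_j\|_1,\qquad f_j(t)=\lambda_jL_j^{-\gamma/2}t^\gamma,\qquad \tau_j=\{2(1-\gamma)\lambda_jL_j^{-\gamma/2}\}^{1/(2-\gamma)}.
$$

The penalty on group $j$ is $f_j\{t_j(\beta)\}$. The *collinearity index* $\nu$ is the least constant such that

$$
\sum_{j\in\mathcal J_2}t_j(b)^2\le\nu\|Xb\|^2\quad\text{for all } b\in\mathbb R^d, \tag{2}
$$

with $\nu=\infty$ if there is none. If only one variable lacks prior information, then $\nu=1/(1-R^2)$, where $R^2$ comes from regressing it on all other columns. Taking $b$ to consist of random signs on $A_j$ shows that $\nu\ge|A_j|$ for every bridge group.

Call $\beta$ a *group-wise minimizer* if no change within a single group lowers $\ell$. Global minimizers have this property. So do the fixed points of the alternating algorithm in [11, Section 3.3] when its subproblems are solved exactly. Let $N(Y)$ be the number of distinct fits $X\beta$ among group-wise minimizers.

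### 2.2 Below the threshold

For $\kappa\ge1$, let $f_j^\kappa$ equal $f_j$ on $[\kappa\tau_j,\infty)$ and the tangent line of $f_j$ at $\kappa\tau_j$ on $[0,\kappa\tau_j]$. For $S\subseteq\mathcal J_2$, obtain $\ell_S$ from (1) by using $f_j^1$ for $j\in S$ and fixing the other bridge groups at zero.

**Theorem 1.** *If $\nu\le2/\gamma$, then every $\ell_S$ is convex and $\min\ell=\min_S\min\ell_S$. A minimizer of the best $\ell_S$ minimizes $\ell$. Moreover, $N(Y)\le2^q$ for every $Y$.*

The reason is that a selected group must have $t_j\ge\tau_j$, and beyond that point the curvature of its penalty is at most $\gamma/2$ in absolute value. Lower bounds of this type on nonzero bridge coefficients are well known [3, 15].

### 2.3 Above the threshold

The condition of Theorem 1 cannot be relaxed by any amount. Fix rational $\gamma\in(0,1)$ and $\nu_0\ge1$. An instance of $\mathrm{SELECT}(\nu_0)$ consists of rational data for (1) with $\nu\le\nu_0$, in which exactly one variable lacks prior information. The question is whether that variable is nonzero in every global minimizer.

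**Theorem 2.** *$\mathrm{SELECT}(\nu_0)$ is solvable in polynomial time if $\nu_0\le2/\gamma$, and is NP-complete if $\nu_0>2/\gamma$. In the second case:*

*(a) Hardness holds when $X$ has full column rank and there is one prior group, whose Gram matrix is within any prescribed distance of the identity in spectral norm.*

*(b) For every $K\ge1$, some such instance has $6K+3$ variables and $N(Y)\ge2^K-1$.*

*(c) Unless $\mathrm P=\mathrm{NP}$, no algorithm minimizes $\ell$ to accuracy $\epsilon$ in time polynomial in the input length and $\log(1/\epsilon)$.*

For $\gamma=1/2$, the value used in [11], the boundary is a variance inflation factor of 4. In the hard instances, one step of the alternating algorithm is a convex quadratic program and the other is scalar thresholding. The difficulty comes entirely from combining them.

The construction also bears on [11, Theorem 2], which places the one-group ridge estimator on the lasso path. Lemma 6 below shows that a nonzero one-group bridge estimator lies on the same path, at lasso parameter $\gamma\lambda\|\hat\beta\|_1^{\gamma-1}$. Locating it there is intractable.

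**Theorem 3.** *For every rational $\gamma\in(0,1)$, it is NP-hard to decide whether the minimum of $\frac12\|Y-X\beta\|^2+\lambda\|\beta\|_1^\gamma$ is below a given rational number.*

Sharma [17] proved that choosing a point on the lasso path by validation is NP-complete. That reduction encodes the hard problem in a separate validation sample. In Theorem 3 the point is chosen by the training loss and a fixed power of the norm.

## 3. GAUSSIAN RESPONSES

In this section $Y\sim N(\theta,\sigma^2I)$, with $\theta$ and $X$ fixed and arbitrary.

### 3.1 Computational algorithm

Choose $\kappa\ge1$. A *pattern* is a partition $(Z,S,T)$ of $\mathcal J_2$ into zero, moderate and large groups. We allow $T\ne\emptyset$ only if $\kappa^{2-\gamma}\ge\gamma\nu$. For positive budgets $s=(s_j)_{j\in S}$, consider the convex program

$$
\begin{aligned}
\text{minimize}\quad&\tfrac12\|Y-X\beta\|^2+\sum_{j\in\mathcal J_1}\lambda_j\|\beta_j\|_1^2+\sum_{j\in T}f_j^\kappa\{t_j(\beta)\}\\
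\text{subject to}\quad&t_j(\beta)\le s_j\ (j\in S),\qquad \beta_j=0\ (j\in Z).
\end{aligned}\tag{3}
$$

Its residual $r=r(s;Y)$ is unique. Put $\mu_j(s;Y)=L_j^{-1/2}\|X_j^\top r\|_\infty$ and $\tau_*=\min_j\tau_j$. For each pattern, proceed as follows.

1. For $j\in S$, cover $[\tau_j,\kappa\tau_j]$ by $\lfloor(\kappa-1)\tau_j/\tau_*\rfloor+1$ consecutive closed intervals of length $\tau_*$, starting at $\tau_j$. Their products are the initial cubes. If $S=\emptyset$, there is one cube.
2. For a cube of side $h$, solve (3) at its upper corner $s$. Retain the cube if
$$|\mu_j(s;Y)-f_j'(s_j)|\le(q+1)h\quad\text{for all } j\in S. \tag{4}$$
3. Halve all sides of each retained cube and return to Step 2.

After $l$ halvings, report the retained solution with the smallest $\ell$ over all patterns.

Let $\mathcal M_\kappa$ contain all group-wise minimizers if $\kappa^{2-\gamma}\ge\gamma\nu$, and otherwise those with $t_j\le\kappa\tau_j$ for all $j\in\mathcal J_2$. With $m$ the number of variables in bridge groups, define

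$$
B(\kappa)=e\prod_{j\in\mathcal J_2}\left[\frac{35q\kappa^3\tau_j}{\gamma}\left\{\frac1{\tau_*}+\frac{3q\sqrt{\log(2m)}}{\sigma}\right\}\right].
$$

**Theorem 4.** *For every $X$, $\theta$ and $\kappa\ge1$:*

*(a) The expected number of distinct fits in $\mathcal M_\kappa$ is at most $B(\kappa)$.*

*(b) The expected number of convex programs solved is at most $(1+2^ql)B(\kappa)$. Whenever $\mathcal M_\kappa$ contains a global minimizer, the reported value exceeds $\min\ell$ by at most $2^{-l}\tau_*\sum_jf_j'(\tau_j)$.*

*(c) If the algorithm is run with $T=\emptyset$ and $\kappa=\max\{1,(\|Y\|/\tau_*)^{2/\gamma}\}$, this accuracy holds for every $Y$. The expected number of programs is then at most $C_{q,\gamma}(1+l)B(\kappa_0)$, where $\kappa_0=\max[1,\{(\|\theta\|+2\sigma\sqrt n)/\tau_*\}^{2/\gamma}]$.*

Part (c) covers $d>n$ and $\nu=\infty$. For fixed $q$ and $\gamma$, its bound is polynomial in $n$, $\log(2m)$, $\|\theta\|/\sigma$, $\max_j\tau_j/\sigma$ and $\sigma/\tau_*$. Noise thus gives the logarithmic dependence on accuracy that Theorem 2(c) excludes for arbitrary data. The algorithm needs neither $\theta$ nor $\sigma$.

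### 3.2 Number of group-wise minimizers

The instances in Theorem 2 depend on exponentially small differences, so one might expect noise to erase the threshold. The next result shows that it does not.

**Theorem 5.** *Fix $\gamma$, $q$ and $1\le\nu_0<\infty$. Let $\bar N$ be the supremum of $E\,N(Y)$ over all dimensions, means and criteria (1) with $q$ bridge groups, $\nu\le\nu_0$ and $\tau_j=\tau$ for all $j$. If $\nu_0\le2/\gamma$, then $\bar N\le2^q$. If $\nu_0>2/\gamma$, then*

$$
c(1+\tau/\sigma)^q\le\bar N\le C(1+\tau/\sigma)^q,
$$

*where $c,C>0$ depend only on $\gamma$, $q$ and $\nu_0$.*

The bound involves neither the sample size, the signal, nor the number of prior groups. For columns of squared length $n$, we have $\tau_j\asymp(\lambda_jn^{-\gamma/2})^{1/(2-\gamma)}$. The condition $\lambda_jn^{-\gamma/2}\to\infty$, which gives selection consistency in [11, Theorem 7], is therefore exactly the condition under which $\bar N$ diverges above the threshold. For $\gamma=1/2$ and $\lambda_j\asymp\sqrt n$, its order is $n^{q/6}$. The extremal designs have many highly correlated variables in each prior group, so they lie outside the fixed-dimensional setting of that theorem.

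## 4. DISCUSSION

Prior information on all but one variable does not by itself make the prior group bridge computable. A collinearity index of at most $2/\gamma$ does, and so does Gaussian noise.

The hardness concerns exact selection and high accuracy. This is unavoidable, since for fixed $q$ a grid of budgets gives a coarse approximation. Theorem 4 counts exactly solved convex programs, not bit operations. Its cost is exponential in $q$, so it suits a few candidate groups and not a genome-wide scan. We have treated only least squares, and the threshold for logistic regression remains open.

## APPENDIX

In Lemma 6 and the proofs of Theorems 1 and 4, we rescale the bridge groups so that $L_j=1$. Then $t_j(\beta)=\|\beta_j\|_1$, and $f_j''(t)=-(\gamma/2)(\tau_j/t)^{2-\gamma}$.

The function $f_j^\kappa$ is increasing, continuously differentiable and at least $f_j$. Its second derivative exceeds $-c_\kappa$ almost everywhere, where $c_\kappa=\gamma\kappa^{\gamma-2}/2$. Hence, for $g\in(f_j^\kappa)'(\|u\|_1)\,\partial\|u\|_1$,

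$$
f_j^\kappa(\|u'\|_1)\ge f_j^\kappa(\|u\|_1)+g^\top(u'-u)-\frac{c_\kappa}2(\|u'\|_1-\|u\|_1)^2, \tag{A.1}
$$

strictly if the two norms differ. We also use

$$
\psi(z)=|z|^\gamma+(1-\gamma)z^2-(2-\gamma)z.
$$

By the weighted arithmetic–geometric mean inequality, $\psi\ge0$, with zeros only at 0 and 1.

**Lemma 6.** *Let $r=Y-X\beta$.*

*(a) If $\beta$ is a group-wise minimizer, then $X_j^\top r\in\partial(\lambda_j\|\cdot\|_1^2)(\beta_j)$ for $j\in\mathcal J_1$. Every bridge group with $t=\|\beta_j\|_1>0$ satisfies*

$$
t\ge\tau_j,\qquad \|X_j^\top r\|_\infty=f_j'(t),\qquad r^\top X_j\beta_j=tf_j'(t).
$$

*(b) If a bridge group has one variable, $|\beta_j|\ge\tau_j$ and $\partial\ell/\partial\beta_j=0$, then no change of $\beta_j$ alone lowers $\ell$.*

*Proof.* (a) The first assertion is convex optimality. For a bridge group, $\beta_j$ minimizes the loss over the $L_1$ ball of radius $t$, so $r^\top X_j\beta_j=t\|X_j^\top r\|_\infty$. Differentiating along the ray through $\beta_j$ gives $r^\top X_j\beta_j=tf_j'(t)=\gamma f_j(t)$. Setting the group to zero changes $\ell$ by $\frac12\|X_j\beta_j\|^2-(1-\gamma)f_j(t)$, which must be nonnegative. Thus $t^2/2\ge(1-\gamma)f_j(t)$, which is equivalent to $t\ge\tau_j$.

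(b) With $t=|\beta_j|$, multiplying $\beta_j$ by $z$ changes $\ell$ by

$$
\tfrac12t^2(z-1)^2+f_j(t)\{|z|^\gamma-1-\gamma(z-1)\}\ge f_j(t)\psi(z)\ge0.\qquad\square
$$

### Proof of Theorem 1

Expand the loss at $\beta$, apply the subgradient inequality to the prior groups, and apply (A.1) to the groups in $S$. Then $\ell_S(\beta+b)-\ell_S(\beta)$ is at least a linear function of $b$ plus

$$
\tfrac12\|Xb\|^2-\frac\gamma4\sum_{j\in S}(\|\beta_j+b_j\|_1-\|\beta_j\|_1)^2\ \ge\ \tfrac12(1-\gamma\nu/2)\|Xb\|^2\ \ge\ 0. \tag{A.2}
$$

So $\ell_S$ has a supporting affine function at every point and is convex. We have $\ell_S\ge\ell$. By Lemma 6, equality holds at a global minimizer of $\ell$ when $S$ is its set of nonzero bridge groups. This proves the assertions about minima.

Let $\beta$ be a group-wise minimizer with nonzero bridge groups $S$. By Lemma 6, the subgradients can be chosen so that the linear function vanishes. Suppose $Xb\ne0$. If some norm in (A.2) changes, then (A.1) is strict. Otherwise the left side of (A.2) is positive. In both cases $\ell_S(\beta+b)>\ell_S(\beta)$. Each $S$ therefore accounts for at most one fit. $\square$

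### Proof of Theorem 2

*Step 1: upper bounds.* Write $t$ for the bridge coefficient and $\lambda$ for its weight. The minimum $\ell_0$ under $t=0$ is the value of a convex quadratic program, so it is rational and computable in polynomial time [10]. The question is whether $\min\ell<\ell_0$. We claim that in this case the gap is at least $2^{-\mathrm{poly}}$, for a fixed polynomial in the input length.

Take a global minimizer with the fewest nonzero coefficients. On its signed support, $\ell$ is a convex rational quadratic plus $\lambda|t|^\gamma$. The Hessian in the nonzero prior coefficients is nonsingular. Otherwise we could move along a null vector, keeping $\ell$ constant, until a coefficient vanished. Eliminating these coefficients shows that $\min\ell$ is a critical value of $p(t)+\lambda|t|^\gamma$ at some $t\ne0$, where $p$ is a rational quadratic of polynomial length.

Write $\gamma=\gamma_1/\gamma_2$ in lowest terms and $t=\pm s^{\gamma_2}$. Then $\min\ell-\ell_0$ is a critical value of the nonconstant polynomial $V(s)=p(\pm s^{\gamma_2})+\lambda s^{\gamma_1}-\ell_0$. It is therefore a nonzero root $z$ of the resultant of $V'(s)$ and $z-V(s)$. This resultant is a nonzero polynomial of bounded degree with coefficients of polynomial length, which proves the claim.

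A rational point close to a global minimizer is thus an NP certificate. If $\nu\le2/\gamma$, then $\ell_{\mathcal J_2}$ is convex, can be evaluated to any accuracy, and has its minimizers in a ball of radius $2^{\mathrm{poly}}$. The ellipsoid method finds the minimum of such a function to accuracy $2^{-\mathrm{poly}}$ in polynomial time [7, Section 4.3]. By Theorem 1, this decides the question.

*Step 2: encoding subset sum.* Given integers $w_1,\dots,w_K$, let $U$ be the set of integers $\sum_k2^{k-1}\chi_k$ with $\chi\in\{0,1\}^K$ and $\sum_kw_k\chi_k=0$. Deciding whether $U\ne\{0\}$ is NP-hard: append the negative of the target to a subset sum instance with positive entries. The gate terms and decreasing weights in the next lemma are adapted from Fearnley et al. [6].

**Lemma 7.** *For fixed rational $\varepsilon\in(0,1)$, one can compute in polynomial time a rational $\Delta\in(0,1)$ and a rational quadratic $P(u,z)$ on $\mathbb R\times\mathbb R^{6K}$ such that:*

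*(i) The Hessian of $P$ is within $\varepsilon$ of $\operatorname{diag}(0,I)$ in spectral norm.*

*(ii) For each $u\in U$, we have $P(u,z)=0$ for some $z\ge0$ with $\|z\|_1\le3K2^K$.*

*(iii) For $z\ge0$, we have $P\ge0$, and $P\ge\Delta$ if $\operatorname{dist}(u,U)\ge1/4$.*

*Proof.* A gate $g$ has variables $p_g,p_g'\ge0$ and an input $\alpha_g$ that is affine in $u$ and the variables of earlier gates. Its cost is

$$
\pi_g=(p_g-p_g'-\alpha_g)^2+2p_gp_g'=p_g^2+p_g'^2-2\alpha_g(p_g-p_g')+\alpha_g^2.
$$

The cost is nonnegative, and vanishes when $p_g,p_g'$ are the positive and negative parts of $\alpha_g$. Since $p_g=(p_g-p_g')_++\min(p_g,p_g')$, we have $|p_g-(\alpha_g)_+|\le2\sqrt{\pi_g}$.

For $k=K,\dots,1$, put $u_k=u-\sum_{i>k}2^{i-1}\chi_i$ and create three gates. The first two have inputs $u_k-2^{k-1}+1$ and $u_k-2^{k-1}$. Define $\chi_k$ as the first gate's $p$ minus the second's. The third has input $2\chi_k-1$, and $o_k$ is $\chi_k$ minus its $p$. Finally, put

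$$
o_{K+1}=u-\sum_k2^{k-1}\chi_k,\qquad o_{K+2}=\sum_kw_k\chi_k.
$$

Number the gates $1,\dots,3K$ in order of creation. Let $W=2^K+\sum_k|w_k|$, $\rho=\varepsilon/(14KW)$, $z=(\rho^gp_g,\rho^gp_g')_g$, and

$$
P=\tfrac12\sum_g\rho^{2g}\pi_g+\tfrac12\rho^{6K+2}\sum_io_i^2.
$$

In the variables $(u,z)$, the linear coefficients of $\rho^g\alpha_g$ and $\rho^{3K+1}o_i$ are at most $\rho W$ in absolute value. Each Hessian entry therefore differs from that of $\operatorname{diag}(0,I)$ by at most $\rho W+(4K+2)\rho^2W^2\le2\rho W$. As $2\rho W(6K+1)\le\varepsilon$, (i) follows.

For $u\in U$, evaluate all gates exactly. Then the $\chi_k$ are the binary digits of $u$, every $o_i$ vanishes, and $|\alpha_g|\le2^K$. This gives (ii).

Let $\delta=1/(16W)$ and $\Delta=\rho^{6K+2}\delta^2/2$. If $z\ge0$ and $P<\Delta$, then all $\pi_g<\delta^2$ and all $|o_i|<\delta$. Hence

$$
\operatorname{dist}(\chi_k,\{0,1\})=|\chi_k-(2\chi_k-1)_+|<3\delta.
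$$

After rounding the $\chi_k$, both $|o_{K+1}|$ and $|o_{K+2}|$ are below $\delta+3\delta W\le1/4$. The latter is an integer, so it is zero. Thus $\operatorname{dist}(u,U)<1/4$. $\square$

*Step 3: attaching the bridge variable.* Set $\lambda=1/\{(1-\gamma)(2-\gamma)\}$, $a=\gamma/(2-\gamma)$ and

$$
G(t,v)=\lambda\{|t|^\gamma-1-\gamma(t-1)\}+\tfrac a2(t-1)^2+\tfrac12(v-t+1)^2.
$$

With $G_0(t)=G\{t,(t-1)_+\}$, we have

$$
G(t,v)=G_0(t)+\tfrac12\{v-(t-1)_+\}^2+v(1-t)_+.
$$

For $t\le1$, $G_0(t)=\lambda\psi(t)$, which is at least $|t|$ when $t<0$. For $s\ge0$, the function $R(s)=G_0(1+s)$ satisfies $R(0)=R'(0)=R''(0)=0$ and $R'''(s)=\gamma(1+s)^{\gamma-3}$. So $R$ is convex and increasing, $R(s)\le s^3/6$, and $R(s)\ge\gamma s^3/48$ for $s\le1$.

Let $v_0=\Delta/8^K$. Take any positive rational $h\le\gamma v_0/(20\cdot8^K)$ of polynomial length, and put $\eta=8^Kh^2$. Then $\eta\le\gamma v_0^2/384$ and $2^Kh\le1/2$. For $\xi=(v,z)$, define

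$$
\Phi(t,\xi)=G(t,v)+h^2P(v/h,z/h)+\eta(ht/2-v).
$$

On $\xi\ge0$, this function has three properties.

**(F1)** $\Phi=0$ at some point with $t=v=0$. For each $u\in U\setminus\{0\}$, $\Phi<0$ at some point with $t=1+hu$, $v=hu$ and $\|\xi\|_1\le4K2^Kh$.

Indeed, choose $z/h$ by Lemma 7(ii). For $u\ge1$ this gives $\Phi\le R(hu)-\eta h/4\le-\eta h/12$.

**(F2)** If $t\le1/2$, then $\Phi\ge t_-/2$, and $\Phi>0$ unless $t=0$. Here $t_-=\max(-t,0)$.

This follows from $\Phi\ge G_0(t)+(1/2-\eta)v+\eta ht/2$.

**(F3)** If $t>1/2$, and either $v\le h/4$ or $\operatorname{dist}(v/h,U)\ge1/4$, then $\Phi>0$.

The first case is immediate. In the second, $\Phi>G+\eta(v_0-v)$, which suffices if $v\le v_0$. Suppose $v>v_0$. If $(t-1)_+\ge v/2$, then $G\ge R(v/2)\ge(v/v_0)R(v_0/2)\ge\eta v$. Otherwise $G\ge v^2/8\ge\eta v$.

*Step 4: realizing the criterion.* Write $\Phi=\Gamma(t,\xi)+\lambda|t|^\gamma$, where $\Gamma$ is quadratic. Add a variable $\xi_0$, and let $b=(\xi,\xi_0)$ be the prior group, with weight $\lambda_1=\varepsilon/(12K+4)$. For $M$ chosen below, define on all of $\mathbb R^{6K+3}$

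$$
Q(t,b)=\Phi(t,\xi)+\tfrac12(\xi_0-M)^2+\lambda_1\{\|b\|_1^2-(\mathbf 1^\top b)^2\}.
$$

Removing the two penalties leaves a quadratic whose Hessian $H$ is within $2\varepsilon$ of

$$
H_0=\begin{pmatrix}1+a&-1\\-1&1\end{pmatrix}\oplus I.
$$

The matrix $H_0$ is positive definite, and $(H_0)_{11}(H_0^{-1})_{11}=(1+a)/a=2/\gamma$. For small $\varepsilon$, independent of $K$, $H$ is therefore positive definite and $H_{11}(H^{-1})_{11}\le\nu_0$. Its prior block is within $2\varepsilon$ of the identity.

A rational $X$ with $X^\top X=H$ can be found in polynomial time. Take a rational $LDL^\top$ factorization, and write each pivot $i/j=ij/j^2$ as a sum of rational squares using the binary expansion of $ij$. Let $Y$ be $X$ times the minimizer of the quadratic. Then $\ell$ equals $Q$ plus a known constant, and $\nu=H_{11}(H^{-1})_{11}$.

Compute $C\ge1$, independent of $M$, such that $\Gamma+\frac12(\xi_0-M)^2\le1$ implies $|\xi_0-M|\le C$ and $\|\nabla\Gamma\|_\infty\le C$. This is possible because $\Gamma$ is strongly convex. Set $M=C+C/\lambda_1$. The last term of $Q$ equals $4\lambda_1\|b_+\|_1\|b_-\|_1$. Throughout this region, the derivative of $Q$ in any negative coordinate of $b$ is consequently at most $C-4C<0$.

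Since $\min Q\le0$, every global minimizer has $b\ge0$ and $\xi_0=M$, and minimizes $\Phi$ over $\xi\ge0$. By (F1)–(F3), the minimum is 0 and is attained only at $t=0$ if $U=\{0\}$. Otherwise it is at most $-\eta h/12$ and is attained only at $t>1/2$. This proves NP-hardness, (a) and (c).

*Step 5: counting.* Take all $w_k=0$. For $u=1,\dots,2^K-1$, minimize $\Phi$ subject to $\xi\ge0$, $t\ge1/2$ and $|v/h-u|\le1/4$. The minimum is negative, so the last two constraints are slack by (F2) and (F3). With $\xi_0=M$ we obtain a local minimizer of $Q$, because at nearby points replacing $b$ by $b_+$ does not increase $Q$.

This point is optimal in $b$ by convexity. As a function of $t$, $Q$ equals $\lambda\psi(t)-(v-\eta h/2)t$ plus a constant, so $\psi'(t)>0$ and $\psi''(t)\ge0$. Since $\psi'''>0$ on $(0,\infty)$ and $\psi'(1)=0$, it follows that $t>1$. The bridge column has squared length $1+a=2(1-\gamma)\lambda$, so $t>1$ means $t_j>\tau_j$, and Lemma 6(b) applies. These $2^K-1$ group-wise minimizers have distinct fits because $X$ has full column rank. $\square$

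### Proof of Theorem 3

Use $\Phi=\Gamma+\lambda|t|^\gamma$ from Step 3. The Hessian of $\Gamma$ does not depend on $h$, and its other coefficients are bounded uniformly in $h$. We can therefore compute $C\ge2$, independent of $h$, such that $\Gamma(t,\xi)+\lambda s^\gamma<0$ with $s\ge0$ implies

$$
s\le C,\qquad \Gamma(t,\xi)\ge\Gamma(t,\xi_+)-C\|\xi_-\|_1.
$$

Put $\Lambda=C^2/\gamma$, and require also $4K2^Kh\le1/\Lambda$. Make the invertible substitution $\beta=(t-\Lambda\mathbf 1^\top\xi,\Lambda\xi)$. As in Step 4, $\widetilde Q=\Gamma+\lambda\|\beta\|_1^\gamma$ is a rational one-group bridge criterion up to a known constant.

If $U\ne\{0\}$, the negative point in (F1) has $\beta\ge0$ and $\|\beta\|_1=t$, so $\min\widetilde Q<0$.

Suppose $U=\{0\}$ and $\widetilde Q(\beta)<0$. The number $s=\|\beta\|_1$ satisfies $s\ge|t|$ and $s-t\ge2\Lambda\|\xi_-\|_1$. Using (F2), (F3) and $\lambda\ge1/2$,

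$$
\begin{aligned}
\widetilde Q(\beta)&\ge\Phi(t,\xi_+)+\lambda(s^\gamma-|t|^\gamma)-C\|\xi_-\|_1\\
&\ge\frac{t_-}2+\frac{\gamma(s-|t|)}{2C}-C\|\xi_-\|_1\ \ge\ \frac{\gamma(s-t)}{2C}-C\|\xi_-\|_1\ \ge\ 0,
\end{aligned}
$$

a contradiction. $\square$

### Proof of Theorem 4

*Step 1: a translation identity.* Fix a pattern. If $T\ne\emptyset$, then $c_\kappa\nu\le1/2$. The argument for (A.2) shows that (3) is convex, and that a feasible $\beta$ with residual $r$ is optimal exactly when

$$
\begin{aligned}
X_j^\top r&\in\partial(\lambda_j\|\cdot\|_1^2)(\beta_j)&&(j\in\mathcal J_1),\\
X_j^\top r&\in(f_j^\kappa)'(\|\beta_j\|_1)\,\partial\|\beta_j\|_1&&(j\in T),\\
r^\top X_j\beta_j&=s_j\|X_j^\top r\|_\infty&&(j\in S).
\end{aligned}\tag{A.3}
$$

Consider solutions for responses $y,y'$ and the same $s$. The quantity $(r-r')^\top X_j(\beta_j-\beta_j')$ is nonnegative for $j\notin T$. For $j\in T$ it is at least $-c_\kappa\|\beta_j-\beta_j'\|_1^2$, by (A.1). The sum over $j$ is thus at least $-\frac12\|X(\beta-\beta')\|^2$. Expanding $\|y-y'\|^2$ gives $\|r-r'\|\le\|y-y'\|$. In particular, the residual is unique.

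Let $k_j(r)$ be the first of the signed columns $\pm x_k$, $k\in A_j$, to maximize the inner product with $r$. For $s'\ge s$, define

$$
\Theta_{s,s'}(y)=y+\sum_{j\in S}(s_j'-s_j)\,k_j\{r(s;y)\}.
$$

Add $s_j'-s_j$, with the appropriate sign, to the coefficient of the chosen column in each group $j\in S$. For the new response and budgets, the result is feasible, has the same residual, and satisfies (A.3). Hence

$$
r\{s';\Theta_{s,s'}(y)\}=r(s;y). \tag{A.4}
$$

This identity has two consequences. First, by the Lipschitz property in $y$,

$$
\|r(s';y)-r(s;y)\|\le\|s'-s\|_1. \tag{A.5}
$$

Second, $\Theta_{s,s'}$ is injective, since its value determines the residual and hence the shift. It is a translation on each of finitely many Borel sets, so it preserves the Lebesgue measure of every Borel set.

*Step 2: correctness.* Give $\beta\in\mathcal M_\kappa$ the pattern $Z=\{j:t_j=0\}$, $S=\{j:0<t_j\le\kappa\tau_j\}$, $T=\{j:t_j>\kappa\tau_j\}$. By Lemma 6, it solves (3) at the budgets $t=(t_j)_{j\in S}$, with $t_j\ge\tau_j$ and $\mu_j(t;Y)=f_j'(t_j)$. By (A.5) and $|f_j''|\le1$ on $[\tau_j,\infty)$, every cube containing $t$ passes (4).

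If $\beta$ is a global minimizer, it is feasible at the upper corner $s$ of such a cube. The solution $\tilde\beta$ there satisfies

$$
\ell(\tilde\beta)\le\ell(\beta)+\sum_{j\in S}\{f_j(s_j)-f_j(t_j)\}\le\min\ell+h\sum_jf_j'(\tau_j).
$$

*Step 3: counting cubes.* Put $c=\sqrt{2\log(2m)}>1$. Let $h_0$ be the largest of the sides $2^{-l}\tau_*$, $l\ge0$, that is at most $\sigma/(qc)$. Then $1/h_0\le1/\tau_*+3q\sqrt{\log(2m)}/\sigma$. A pattern has at most $\prod_{j\in S}(\kappa\tau_j/h_0)$ cubes of side $h_0$, all inside $\prod_{j\in S}[\tau_j,2\kappa\tau_j]$.

Fix one, with upper corner $s^0$. Let $\varphi$ be the density of $Y$. Let $\varphi^*(y)$ be the maximum of $\varphi(y-w)$ over all $w=\sum_{j\in S}\alpha_jk_j$, where $0\le\alpha_j\le h_0$ and $k_j$ is a signed column of group $j$. For a subcube of side $h\le h_0$ with upper corner $s$, the substitution $y'=\Theta_{s,s^0}(y)$ and (A.4) give

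$$
\Pr\{\text{(4) holds}\}\le\int\mathbf 1\big\{|\mu_j(s^0;y')-f_j'(s_j)|\le(q+1)h\ \text{ for all } j\in S\big\}\,\varphi^*(y')\,dy'.
$$

On the right, $\mu_j(s^0;y')$ does not depend on the subcube. Also $|f_j''|\ge\gamma/(8\kappa^2)$ on the range considered. For fixed $y'$, at most $1+16(q+1)\kappa^2/\gamma\le33q\kappa^2/\gamma$ grid values of $s_j$ satisfy the $j$th inequality. The expected number of retained subcubes is therefore at most $(33q\kappa^2/\gamma)^{|S|}\int\varphi^*$.

The last integral is a Wills functional [19], and it can be bounded directly. Let $\zeta\sim N(0,I)$, and let $D=\max_k|x_k^\top\zeta|$ over the $m$ bridge columns. By Jensen's inequality,

$$
\int\varphi^*\le E\,e^{qh_0D/\sigma}\le E\,e^{D/c}\le(E\,e^{cD})^{1/c^2}\le(2m\,e^{c^2/2})^{1/c^2}=e.
$$

Summing over cubes of side $h_0$ and over patterns, the expected number of retained cubes of side $h$ is at most

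$$
e\prod_{j\in\mathcal J_2}\Big(2+\frac{33q\kappa^3\tau_j}{\gamma h_0}\Big)\le B(\kappa).
$$

For $h\ge h_0$, even the total number of cubes is at most $B(\kappa)$. Each retained cube has at most $2^q$ children, which proves (b).

Distinct fits in $\mathcal M_\kappa$ have distinct patterns or distinct budgets $t$. Any finite collection of them eventually occupies distinct retained cubes. Fatou's lemma gives (a).

*Step 4: a data-dependent range.* A global minimizer satisfies $\tau_j^2(t_j/\tau_j)^\gamma/2\le f_j(t_j)\le\|Y\|^2/2$. Hence $t_j\le\kappa\tau_j$ for the choice in (c), and Step 2 applies with $T=\emptyset$.

With $T=\emptyset$, the cost is nondecreasing in $\kappa$, and for each fixed $\kappa$ it obeys the bound in (b). If $\|Y-\theta\|\le2\sigma\sqrt n$, then $\kappa\le\kappa_0$. On the shell $2^i<\|Y-\theta\|/(\sigma\sqrt n)\le2^{i+1}$, $i\ge1$, we have $\kappa\le4^{i/\gamma}\kappa_0$. There the ratio of $\varphi$ to the $N(\theta,2\sigma^2I)$ density is at most $2^{n/2}\exp(-4^in/4)\le\exp(-4^i/8)$. Apply (b) under this wider law, noting that $B$ decreases in $\sigma$. Summing over shells gives (c) with

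$$
C_{q,\gamma}=2^q\Big\{1+\sum_{i\ge1}4^{3qi/\gamma}\exp(-4^i/8)\Big\}.\qquad\square
$$

### Proof of Theorem 5

The first assertion is Theorem 1. Let $\nu_0>2/\gamma$. The upper bound follows from Theorem 4(a) with $\kappa=(\gamma\nu_0)^{1/(2-\gamma)}$ and $m\le q\nu_0$.

For the lower bound, it suffices to take $q=1$. Orthogonal copies of an example have the same $\nu$, and their independent counts multiply. By scaling, and since $N\ge1$, it also suffices to fix $\tau$ and take $\sigma$ small. We construct a curve of prior columns, each of which yields a group-wise minimizer.

Put $a=1/(\nu_0-1)$ and $L=1+a$, so that $a<\gamma L/2$. Choose $F(t)=\lambda t^\gamma$ with $-F''(1)=a+\omega\in(a,\gamma L/2)$. Then $0<\omega<1$. Since $2(1-\gamma)\lambda<L$, coefficients $t$ near 1 satisfy $\sqrt L\,t>\tau$. In $\mathbb R^3$, take the bridge column and mean

$$
x_0=(1,0,\sqrt a),\qquad \theta=(1,1,\sqrt a+F'(1)/\sqrt a).
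$$

All prior columns will lie in the plane of the first two coordinates, so $\nu\le L/a=\nu_0$. Their group ridge weight is $1/2$.

For $s$ near 0, define $\Psi$ by $\Psi(0)=1/4$ and $\Psi'(s)=F'(1-s)-F'(1)-as$. In that plane, put

$$
r(s)=(\Psi',\,2\Psi-s\Psi'),\quad v(s)=(s,1)-r(s),\quad b(s)=(v^\top r)^{1/2},\quad x(s)=v/b.
$$

Direct differentiation gives $v'^\top r=v^\top r'$, and hence $x^\top r=b$ and $x'^\top r=0$. At $s=0$,

$$
b=\tfrac12,\qquad x=(0,1),\qquad r'=(\omega,0),\qquad x'=(2-2\omega,0).
$$

Thus $x''^\top r=-x'^\top r'=-2\omega(1-\omega)<0$ at $s=0$. By Taylor's theorem, there are $s_0,c_0>0$ such that

$$
\{x(s)-x(\tilde s)\}^\top r(s)\ge c_0(s-\tilde s)^2,\qquad x(\tilde s)^\top r(s)\ge\tfrac14\qquad(|s|,|\tilde s|\le s_0). \tag{A.6}
$$

Consider the two-variable criterion $\frac12\|y-tx_0-bx(s)\|^2+\frac12b^2+F(t)$. At $y=\theta$ it is stationary at $(t,b)=(1-s,b(s))$, with planar residual $r(s)$. Its Hessian there at $s=0$ is $\operatorname{diag}(1-\omega,2)$. Shrink $s_0$ and apply the implicit function theorem in $(s,y)$. For $y$ near $\theta$, there is a stationary point $(t_s,b_s)$ with planar residual $r_s$. These differ from their values at $\theta$ by $O(\|y-\theta\|)$, uniformly in $|s|\le s_0$, and $\sqrt L\,t_s>\tau$.

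For $0<\delta\le s_0$, let the prior group consist of the columns $x(s)$ with $s\in\delta\mathbb Z\cap[-s_0,s_0]$. Suppose $\|y-\theta\|\le c_1\delta$, where $c_1$ is a sufficiently small constant. For grid points $s\ne\tilde s$, (A.6) gives

$$
\{x(s)-x(\tilde s)\}^\top r_s\ge c_0(s-\tilde s)^2-O(c_1\delta|s-\tilde s|)\ge0,\qquad x(\tilde s)^\top r_s>0.
$$

So $x(s)$ has the largest absolute inner product with the residual among the prior columns, and this inner product equals $b_s$. This is the optimality condition for the prior group. Lemma 6(b) gives optimality in $t$. Each grid point therefore yields a group-wise minimizer. The fits are distinct, because their third coordinates are $\sqrt a\,t_s$ and $t_s=1-s+O(c_1\delta)$.

Take $\delta=2\sigma/c_1$. By Markov's inequality, $\|Y-\theta\|\le2\sigma$ with probability at least $1/4$. Hence $E\,N(Y)\ge s_0/(4\delta)=c_1s_0/(8\sigma)$. $\square$
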